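# A Short Convergence Proof for Two Iterative Minimax Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chang and Davisson proposed two algorithms that approach the minimax risk of a statistical decision problem through finite subsets of the parameter space. A short, self-contained proof is given of their minimax theorem and of the convergence of both algorithms. All three results follow from one inequality for the Bayes risk of a mixture of two priors. The proof covers every run allowed by their hypotheses, except for degenerate runs on which the conclusion is false.

## I. INTRODUCTION

A minimax rule is often computed as the Bayes rule of a least favorable prior. Chang and Davisson [1], building on Nelson [2], search for such a prior by solving the problem on a finite parameter set, locating the points where the resulting rule has greatest risk, and bringing those points into the set. Their Algorithm I exchanges points and requires a condition called the Bayesian transitivity property. Their Algorithm II lets the size of the set vary. The main result, Theorems 1 and 2 of [1], is that a least favorable prior exists, that its Bayes rule is minimax, and that the computed Bayes risks converge to the minimax risk.

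The argument in [1] passes to a limit of the priors and of the parameter sets, and then asserts that the limiting prior is least favorable on the whole space. Its analytic steps are referred to [2] and to the dissertation [3].

The proof below shows instead that an iteration whose error is at least $\epsilon$ raises the Bayes risk by a fixed positive amount. Since the Bayes risk is bounded, this can happen only finitely often. The same inequality, applied to a prior whose Bayes risk cannot be raised, gives the minimax theorem.

The ingredients are classical. Existence theorems of this kind go back to Wald [4]. Moving a small amount of mass toward points of greatest risk is Nelson's iteration, an instance of the method of Frank and Wolfe [5]; see also Kempthorne [6]. Continuity of the Bayes rule in the prior is attributed in [1] to Nelson, and is reproved here. (Our account of [2] and [3] follows [1].)

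We know of no later proof for these two algorithms. The closest general arguments are of two kinds.

- Xu [7, Theorem 3.2] proves convergence of the Frank–Wolfe values from a uniformly continuous Fréchet derivative, an integral remainder, and a lemma on recursive inequalities. To use this approach here, one would first have to establish that differentiability for the Bayes risk.
- Exchange methods that discard constraints go back to Topkis [8] and Blankenship and Falk [9]. The proof in [10, Section 3] compares limits of consecutive solutions, using a compact convex decision set and a strictly convex objective. Such convexity is not assumed in [1].

The simplification here comes from evaluating a mixture at its own Bayes rule, which gives the required lower bound in one line. No derivative, recursion lemma, compact class of rules, or earlier minimax theorem is needed.

Section II proves the minimax theorem and the convergence of Algorithm I. Section III treats Algorithm II. Section IV, on which the proofs do not depend, gives two examples showing the limits of what can be asserted.

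## II. THE ALGORITHM WITH PARAMETER SETS OF FIXED SIZE

We use the following assumptions and notation.

1) The parameter space $\Theta$ and the action space $A$ are compact metric spaces. The set $\Pi$ of priors on $\Theta$ is then compact and metrizable under weak convergence [11, Chapter 15]. The unit mass at $\theta$ is written $[\theta]$.

2) The observation has a probability density $p(x|\theta)$ with respect to a $\sigma$-finite measure $\mu$. The density is jointly measurable, and is continuous in $\theta$ for every $x$.

3) The loss $L$ is continuous on $\Theta\times A$, so $|L|\le M$ for some $M$. The risk of a possibly randomized rule $\delta$ is $R(\theta,\delta)$; it is continuous in $\theta$ by Scheffé's theorem. Put

$$r(\tau,\delta)=\int R(\theta,\delta)\,\tau(d\theta),\qquad B(\tau)=\inf_\delta r(\tau,\delta),\qquad V=\inf_\delta\max_{\theta\in\Theta}R(\theta,\delta).$$

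4) Call a prior $\tau$ *regular* if, for $\mu$-almost every $x$, the function

$$\ell_x(\tau,a)=\int L(\theta,a)\,p(x|\theta)\,\tau(d\theta)$$

has only one minimizer $a\in A$. We assume either that all priors are regular, or that $\sup B>0$ and every irregular prior has $B(\tau)=0$.

Three comments are in order.

a) These are assumptions 1) and 3)–6) of [1], with "compact" read as "compact metric." Assumption 2) of [1], on a compact essentially complete class, is not needed. Assumption 7) serves only to define the algorithms and is recalled below.

b) For each $x$, the function $\ell_x$ is continuous on $\Pi\times A$, because its integrand is uniformly continuous on $\Theta\times A$. By Fubini's theorem,

$$r(\tau,\delta)=\int \ell_x(\tau,\delta(x))\,\mu(dx),\tag{2.1}$$

with a further average over the action if $\delta$ is randomized. A function that is measurable in $x$ and continuous in $a$, with $a$ in a compact metric space, has a measurable minimizer [11, Theorem 18.19]. For each $\tau$, fix such a minimizer $\delta_\tau(x)$ of $\ell_x(\tau,\cdot)$. By (2.1), $\delta_\tau$ is a Bayes rule. If $\tau$ is regular, every Bayes rule for $\tau$ equals $\delta_\tau$ a.e.

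c) An average never exceeds a maximum, so for all $\tau$ and $\delta$,

$$B(\tau)\le V\le\max_{\theta\in\Theta}R(\theta,\delta).\tag{2.2}$$

### A. Description of Algorithm I

Assumption 7) of [1] is that every nonconstant risk function has at most $N_0<\infty$ local maximizers.

*Algorithm I:* Fix $J\ge N_0$, a list $\Theta^1$ of $J$ parameters, and a threshold $\epsilon>0$. For $n=1,2,\dots$, do the following.

1) Find a prior $\tau^n$ on $\Theta^n$ and a Bayes rule $\delta^n$ for it such that

$$\max_{\theta\in\Theta^n}R(\theta,\delta^n)=r(\tau^n,\delta^n)=:v_n.\tag{2.3}$$

2) Compute $\epsilon_n=\max_{\theta\in\Theta}R(\theta,\delta^n)-v_n$. Stop if $\epsilon_n<\epsilon$.

3) Let $\Theta^{*,n}$ consist of the local maximizers of $R(\cdot,\delta^n)$ with risk at least $v_n$ or, in the other version of the algorithm, of the global maximizers. Form $\Theta^{n+1}$ by substituting these for the $|\Theta^{*,n}|$ entries of $\Theta^n$ of smallest $\tau^n$-probability.

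Equation (2.3) is the exit test of the subalgorithm in [1], and it will not matter how a pair satisfying it is found. It implies that every point of positive $\tau^n$-probability has risk exactly $v_n$. It also implies that

$$B(\gamma)\le r(\gamma,\delta^n)\le v_n\quad\text{for every prior }\gamma\text{ on }\Theta^n.\tag{2.4}$$

Statements about limits refer to the run with the threshold ignored. If $\epsilon_n=0$ at some stage, then $v_n=V$ by (2.2), and the run is regarded as constant from that stage on.

### B. Convergence Theorems for Algorithm I

*Definition ([1]):* A run has the *Bayesian transitivity property* (BTP) if each $\delta^n$ is also Bayes for some prior on $\Theta^{n+1}$.

*Theorem 1:* There is a least favorable prior $\tau$, that is, a maximizer of $B$. It satisfies

$$r(\tau,\delta_\tau)=\max_{\theta\in\Theta}R(\theta,\delta_\tau)=V.$$

Two lemmas are needed. The first uses the familiar Fatou argument for dominated convergence and the usual argument for continuity of a unique minimizer.

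*Lemma 1:*

a) If $\sigma_k\to\sigma$ in $\Pi$ and nonrandomized rules $d_k$ converge a.e. to $d$, then $r(\sigma_k,d_k)\to r(\sigma,d)$.

b) If $\tau_k\to\tau$ in $\Pi$ and $\tau$ is regular, then $\delta_{\tau_k}\to\delta_\tau$ a.e.

*Proof:* a) The functions

$$M\int p(x|\theta)\,\sigma_k(d\theta)\ \pm\ \ell_x(\sigma_k,d_k(x))$$

are nonnegative and have $\mu$-integrals $M\pm r(\sigma_k,d_k)$. They converge a.e. to the corresponding functions for $(\sigma,d)$. Apply Fatou's lemma with each sign.

b) By continuity of $\ell_x$, every cluster point of $\delta_{\tau_k}(x)$ in the compact space $A$ minimizes $\ell_x(\tau,\cdot)$. For almost every $x$, the only minimizer is $\delta_\tau(x)$. □

By part a), $B$ is the infimum of the continuous functions $r(\cdot,d)$ over nonrandomized $d$. Hence $B$ is upper semicontinuous.

*Lemma 2:* Let $K$ be a compact set of regular priors, and let $\eta>0$. There is $\lambda\in(0,1]$ such that, for all $\tau\in K$ and $\sigma\in\Pi$,

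$$B\big((1-\lambda)\tau+\lambda\sigma\big)\ \ge\ (1-\lambda)B(\tau)+\lambda\big(r(\sigma,\delta_\tau)-\eta\big).\tag{2.5}$$

*Proof:* Every mixture $\gamma=(1-\lambda)\tau+\lambda\sigma$ satisfies

$$B(\gamma)=(1-\lambda)\,r(\tau,\delta_\gamma)+\lambda\, r(\sigma,\delta_\gamma)\ \ge\ (1-\lambda)B(\tau)+\lambda\, r(\sigma,\delta_\gamma).$$

Suppose the assertion fails for every $\lambda=1/k$. Then there are $\tau_k\in K$ and $\sigma_k\in\Pi$ whose mixtures $\gamma_k=(1-1/k)\tau_k+\sigma_k/k$ satisfy

$$r(\sigma_k,\delta_{\gamma_k})<r(\sigma_k,\delta_{\tau_k})-\eta.$$

Along a subsequence, $\tau_k\to\tau\in K$ and $\sigma_k\to\sigma$, and then also $\gamma_k\to\tau$. By Lemma 1, both risks in the last display tend to $r(\sigma,\delta_\tau)$, a contradiction. □

*Proof of Theorem 1:* The upper semicontinuous function $B$ has a maximizer $\tau$ on $\Pi$, and $\tau$ is regular by assumption 4). Apply (2.5) with $K=\{\tau\}$ and $\sigma=[\theta]$. The left side is at most $B(\tau)$, so $R(\theta,\delta_\tau)\le B(\tau)+\eta$. Since $\theta$ and $\eta$ are arbitrary, (2.2) completes the proof. □

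The next lemma is the only place where the BTP is used.

*Lemma 3:* Under the BTP, $\delta^n$ is Bayes for a prior $\beta^n$ on $\Theta^{n+1}$ with $B(\beta^n)\ge v_n$.

*Proof:* If no entry of positive probability is discarded, take $\beta^n=\tau^n$. Otherwise, all retained entries have positive probability, and hence risk $v_n$. The new entries have risk at least $v_n$. The prior $\beta^n$ supplied by the BTP therefore satisfies $B(\beta^n)=r(\beta^n,\delta^n)\ge v_n$. □

Call a run *degenerate* if irregular priors exist and $v_n\le0$ for all $n$. In that case $V>0$ by assumption 4) and (2.2), so the run cannot converge to $V$. Excluding such runs therefore loses no case in which the conclusion holds. Example 1 shows that they do occur.

*Theorem 2:* In every nondegenerate run of Algorithm I with the BTP, the sequence $v_n$ is nondecreasing and

$$\lim_{n\to\infty}r(\tau^n,\delta^n)=\lim_{n\to\infty}\max_{\theta\in\Theta}R(\theta,\delta^n)=V.$$

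In particular, for every $\epsilon>0$ the algorithm stops, and both quantities are then within $\epsilon$ of $V$.

*Proof:* Lemma 3, (2.4), and (2.2) give

$$v_n\le B(\beta^n)\le v_{n+1}\le V,$$

so $v_{n+1}-v_n\to0$.

If all priors are regular, put $m=1$ and $K=\Pi$. Otherwise, choose $m$ with $v_m>0$ and put $K=\{\tau:B(\tau)\ge v_m\}$. In either case, $K$ is a compact set of regular priors. For $n\ge m$ it contains $\beta^n$, so that $\delta^n=\delta_{\beta^n}$ a.e.

Given $\eta>0$, take $\lambda$ from Lemma 2. The set $\Theta^{n+1}$ contains a global maximizer $\theta_n$ of $R(\cdot,\delta^n)$, whose risk is $v_n+\epsilon_n$. For $n\ge m$, (2.4) and (2.5) give

$$v_{n+1}\ \ge\ B\big((1-\lambda)\beta^n+\lambda[\theta_n]\big)\ \ge\ v_n+\lambda(\epsilon_n-\eta).\tag{2.6}$$

Thus $\limsup\epsilon_n\le\eta$, and since $\eta$ is arbitrary, $\epsilon_n\to0$. Finally, $v_n\le V\le v_n+\epsilon_n$ by (2.2). □

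This completes the proof of the main result. The behavior of the priors and rules follows from it.

*Corollary 1:* Under the hypotheses of Theorem 2, let $\delta^*$ be the minimax rule of Theorem 1.

a) Along any subsequence on which $\tau^n$ converges, the limit is least favorable and $\delta^n\to\delta^*$ a.e.

b) The whole sequence $\delta^n$ converges to $\delta^*$ in probability under every $\theta$.

c) If the least favorable prior is unique, then $\tau^n$ converges to it and $\delta^n\to\delta^*$ a.e.

*Proof:* A subsequential limit $\tau$ has $B(\tau)\ge\lim v_n=V$ by upper semicontinuity. It is therefore least favorable, and hence regular. Since $r(\tau,\delta^*)\le V=B(\tau)$, we have $\delta^*=\delta_\tau$ a.e. For $n\ge m$ we have $\tau^n\in K$, so $\delta^n=\delta_{\tau^n}$ a.e. Lemma 1b) now gives a). Parts b) and c) follow because every subsequence of $\tau^n$ has a convergent subsequence. □

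*Remark:* Lemma 2 also covers the modified Nelson subalgorithm used in [1] for step 1). On a finite set $S$, that procedure takes $\alpha^{k+1}$ to maximize $B$ on the segment from $\alpha^k$ to a prior carried by the maximizers of $R(\cdot,\delta_{\alpha^k})$ in $S$. Suppose that $B(\alpha^1)>0$ or that all priors are regular, and put $g_k=\max_S R(\cdot,\delta_{\alpha^k})-B(\alpha^k)$. With $K=\{B\ge B(\alpha^1)\}$, inequality (2.5) gives

$$B(\alpha^{k+1})\ge B(\alpha^k)+\lambda(g_k-\eta).$$

As before, $g_k\to0$.

## III. THE ALGORITHM WITH PARAMETER SETS OF VARYING SIZE

### A. Description of Algorithm II

*Algorithm II:* Start from any nonempty finite set $\Theta^1$, and perform steps 1) and 2) of Algorithm I. In step 3), let $\Theta^{n+1}$ be the support of $\tau^n$ together with the local maximizers of $R(\cdot,\delta^n)$ or, in the other version, the global maximizers.

### B. Convergence Theorem for Algorithm II

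*Theorem 2A:* The conclusions of Theorem 2 and Corollary 1 hold for every nondegenerate run of Algorithm II.

*Proof:* The conclusion of Lemma 3 holds with $\beta^n=\tau^n$, and $\Theta^{n+1}$ contains a global maximizer of $R(\cdot,\delta^n)$. The proofs above use no other property of step 3). □

## IV. A FURTHER STUDY OF THE CONVERGENCE STATEMENTS

In both examples the sample space is a single point, so a nonrandomized rule is an action. The action space is compact and convex, and the loss is convex in the action. The nonrandomized rules thus form the compact essentially complete class required in [1].

### Example 1 (A Degenerate Run)

Let $\Theta$ be the probability simplex in $\mathbb R^3$, with vertices $e_1,e_2,e_3$, and put

$$A=\{a\in[0,\infty)^3:\ |a-(1,1,1)|^2\le2\},\qquad L(\theta,a)=\theta\cdot a+\tfrac12(1-|\theta|^2).$$

The loss is nonnegative, and every risk function is strictly concave, so $N_0=1$. The unit mass at the center of the simplex shows that $V\ge\sup B\ge1/3$. Each $e_i$ belongs to $A$, and

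$$L(\theta,e_i)=1-\tfrac12|\theta-e_i|^2.$$

This function has its maximum at $e_i$ and vanishes at the other two vertices.

To check assumption 4), suppose a prior with mean $\bar\theta$ has two Bayes actions. Their midpoint $b$ is Bayes and lies strictly inside the ball defining $A$. It therefore minimizes $\bar\theta\cdot a$ locally, and so globally, on $[0,\infty)^3$. Hence $\bar\theta\cdot b=0$. A point strictly inside the ball has at most one zero coordinate, so $\bar\theta$ is a vertex. The prior is then the unit mass at that vertex, and its Bayes risk is zero.

With the indices of the vertices read modulo 3, take

$$\Theta^n=\{e_{n-1},e_n\},\qquad\tau^n=[e_n],\qquad\delta^n=e_{n+1}.$$

The rule $\delta^n$ is Bayes for $\tau^n$, and (2.3) holds with $v_n=0$. Both Algorithm I with $J=2$ and Algorithm II produce $\Theta^{n+1}=\{e_n,e_{n+1}\}$. The BTP holds with the prior $\tau^n$ itself. Thus the hypotheses of [1] are met, but $v_n=0<V$ for all $n$. The exclusion of degenerate runs, which is not stated in [1], is necessary.

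### Example 2 (Priors That Do Not Converge)

The proof of Lemma 3 in [1] asserts that the whole sequence $\tau^n$ converges. This can fail when the least favorable prior is not unique. Let

$$\Theta=[-1,1]\times\{0,1\},\qquad A=[-1,1],\qquad L((t,i),a)=4+2a^2-(t-a)^2.$$

The unique Bayes action is minus the prior mean of $t$, so all priors are regular. Here $N_0=2$.

Put $t_n=(-1/2)^n$ and $u_n=(t_n,\,n\bmod2)$. Start from $\Theta^1=\{u_0,(t_1,0),(t_1,1)\}$, and take

$$\tau^n=\tfrac16[u_{n-1}]+\tfrac56[u_n].$$

The mean of $t$ is $t_n/2$, so $\delta^n=t_{n+1}$, which is the midpoint of $t_{n-1}$ and $t_n$. The points brought in at step 3) are $(t_{n+1},0)$ and $(t_{n+1},1)$. Algorithm I with $J=3$ retains $u_n$, while Algorithm II retains $u_{n-1}$ and $u_n$.

The first coordinates occurring in $\Theta^n$ are therefore $t_{n-1}$, $t_n$, and possibly $t_{n-2}$. The first two have equal risk under $\delta^n$ and the third has smaller risk, so (2.3) holds. The BTP holds because $t_n/2$ lies between $t_n$ and $t_{n+1}$.

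Theorems 2 and 2A apply, and indeed $v_n=4-\tfrac74t_n^2\to4=V$. However, the mass that $\tau^n$ assigns to $[-1,1]\times\{0\}$ alternates between $1/6$ and $5/6$, so the priors do not converge.

## V. CONCLUSION

The minimax theorem of Chang and Davisson and the convergence of both their algorithms follow from the mixture inequality (2.5). The update of the parameter set needs only two properties. The new set must contain a point of greatest risk, and it must carry a prior, with Bayes risk at least the current value, for which the current rule is Bayes. Algorithm II has the second property by construction, and Algorithm I obtains it from the BTP.
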